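# A short proof of Ulbrich's semismoothness theorem for superposition operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ulbrich's theorem on superposition operators $y\mapsto\psi(F(y))$ with values in $L^r(\Omega)$, $\Omega$ bounded. Here $\psi$ is Lipschitz continuous and semismooth, and $F$ is continuously differentiable into $L^r(\Omega)^m$ and locally Lipschitz continuous into $L^q(\Omega)^m$ for some $q>r$. The theorem states that such an operator is semismooth. It also gives an explicit order of semismoothness under Hölder-type assumptions on the data and a power bound on the measure of certain exceptional sets. We derive both assertions, with the original assumptions and the original order, from one elementary inequality. The first follows by dominated convergence and the second by balancing two terms.

**Key words.** semismoothness, superposition operators, generalized differentials, norm gap, Newton-like methods

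**AMS subject classifications.** 49J52, 47H30, 49M15

## 1. Introduction

Semismooth functions go back to Mifflin [5]. Qi and Sun [7] showed that semismoothness can take the place of differentiability in the local analysis of Newton's method in finite dimensions. Ulbrich [10] carried this theory over to operators

$$\Psi:Y\to L^r(\Omega),\qquad \Psi(y)(\omega)=\psi\big(F(y)(\omega)\big),\tag{1.1}$$

where $Y$ is a real Banach space, $\Omega\subset\mathbb R^n$ is a bounded domain, $F$ is smooth, and $\psi:\mathbb R^m\to\mathbb R$ is Lipschitz continuous and semismooth. Such operators arise from complementarity problems and from optimal control problems with pointwise bounds.

Suppose that $F$ is also locally Lipschitz continuous in an $L^q$-norm with $q>r$. Ulbrich's main theorem [10, Thm. 5.2] then states that

$$\sup_{M\in\partial_s\Psi(y+s)}\|\Psi(y+s)-\Psi(y)-Ms\|_{L^r}=o(\|s\|_Y)\quad\text{as }s\to0,\tag{1.2}$$

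where $\partial_s\Psi$ is a generalized differential defined pointwise. Under further quantitative assumptions, it gives the bound $O(\|s\|_Y^{1+\beta})$ with an explicit $\beta>0$. The purpose of this paper is to prove both statements by one short argument.

The proof in [10] uses three preparatory lemmas and then treats the two statements separately. For (1.2), it divides the pointwise remainder by the increment, shows by extracting subsequences that this quotient tends to zero in every $L^p$ with $p<\infty$, and applies Hölder's inequality. For the order $\beta$, it covers the set where the remainder is large by two sets and estimates one of them by Chebyshev's inequality. It then optimizes three exponents over two parameters, with several case distinctions.

The closest later work is the simplified approach of Schiela [8, 9]. He regards the quotient as a superposition operator in its own right and applies a local continuity lemma for such operators. This route is also taken in [2, 6], and it allows growth conditions in place of global Lipschitz continuity. By a further argument, Schiela obtains sharper bounds on the order than those in [10]. For the function $\max\{0,\cdot\}$, a direct proof of an estimate of the type (1.2) was given by Hintermüller, Ito, and Kunisch [3].

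We keep the quotient and the use of Hölder's inequality from [10, 9]. Let $v=F(y+s)-F(y)$, and let $a$ be the quotient, scaled so that $0\le a\le1$. We consider the set

$$E=\{a>(|v|/\varepsilon)^\theta\}.$$

Outside $E$, the quotient is bounded by a power of $|v|$, which the norm gap allows us to integrate. On $E$, the bound $a\le 1$ forces $|v|<\varepsilon$ *at every point*, so the finite-dimensional hypotheses apply there directly.

The set $E$ is a variant of the set $\Omega_{\beta\varepsilon}$ in [10, §5.1]. Majorizing a bounded function by a power of the increment is also familiar from the proof of Korovkin's approximation theorem [4]. Our contribution is the observation that, after the scaling, this one set proves the whole theorem. In particular, we never have to convert smallness of $v$ in norm into pointwise smallness, which is the task of the subsequences, the continuity lemma, and Chebyshev's inequality in the proofs above.

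Section 2 recalls the finite-dimensional notions, and Section 3 lists the assumptions. The theorem is stated in Section 4, and its complete proof is Section 4.1. Section 4.2 is a supplement on a sharper order.

**Notations.** We write $|\cdot|$ for the $1$-norm on $\mathbb R^m$, $\mu$ for Lebesgue measure, and $\mathbf 1_E$ for the indicator function of $E$. For a scalar or vector function $w$, the $L^p(\Omega)$-norm of $|w|$ is denoted by $\|w\|_p$. We use the convention $1/\infty=0$. Since $\mu(\Omega)<\infty$, Hölder's inequality gives

$$\|w\|_{p_1}\le\mu(\Omega)^{1/p_1-1/p_2}\|w\|_{p_2},\qquad 1\le p_1\le p_2\le\infty.\tag{1.3}$$

## 2. Semismoothness in finite dimensions

Let $\psi:\mathbb R^m\to\mathbb R$ be Lipschitz continuous with constant $L$ with respect to $|\cdot|$. Clarke's generalized gradient $\partial\psi(x)$ is the convex hull of all limits of gradients $\nabla\psi(x_j)$, taken along points of differentiability $x_j\to x$; see [1]. Define the residual

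$$\rho(x,h)=\max_{z\in\partial\psi(x+h)}|\psi(x+h)-\psi(x)-z^Th|.$$

The partial derivatives of $\psi$ are bounded by $L$ wherever they exist. Hence, for all $x,h\in\mathbb R^m$,

$$|z^Th|\le L|h|\quad\text{for }z\in\partial\psi(x),\qquad\qquad \rho(x,h)\le2L|h|.\tag{2.1}$$

We use the customary residual form of semismoothness; see [7] and [10, (1.1)].

**Definition 2.1.** The function $\psi$ is *semismooth* if, at every $x$, it is directionally differentiable and $\rho(x,h)=o(|h|)$ as $h\to0$. It is *$\alpha$-order semismooth*, $0<\alpha\le1$, if moreover $\rho(x,h)=O(|h|^{1+\alpha})$ at every $x$. No uniformity in $x$ is required.

## 3. Assumptions

The following are Assumptions 3.1 and 3.3 of [10].

**Assumption 3.1.** For some exponents $1\le r\le r_i<q_i\le\infty$, $i=1,\dots,m$:

- (a) $F:Y\to\prod_iL^{r_i}(\Omega)$ has a continuous Fréchet derivative $F'$.
- (b) $F$ is locally Lipschitz continuous as a map from $Y$ to $\prod_iL^{q_i}(\Omega)$.
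- (c) $\psi$ is Lipschitz continuous on $\mathbb R^m$ with constant $L$.
- (d) $\psi$ is semismooth.

**Assumption 3.2.** In addition to Assumption 3.1, there is $\alpha\in(0,1]$ such that $F'$ is (locally) $\alpha$-Hölder continuous and $\psi$ is $\alpha$-order semismooth.

Throughout, we set

$$q=\min_i q_i,\qquad \nu=\frac1r-\frac1q,\qquad p=\frac1\nu .$$

Since $q>r\ge 1$, we have $1\le p<\infty$.

## 4. Semismoothness in function spaces

We work with the generalized differential and the notion of semismoothness introduced in [10].

**Definition 4.1.** The set $\partial_s\Psi(y)$ consists of the operators $s\in Y\mapsto d^T(F'(y)s)\in L^r(\Omega)$, where $d:\Omega\to\mathbb R^m$ is measurable and $d(\omega)\in\partial\psi(F(y)(\omega))$ almost everywhere. The operator $\Psi$ is *semismooth at $y$* if (1.2) holds. It is *$\beta$-order semismooth at $y$* if the left side of (1.2) is $O(\|s\|_Y^{1+\beta})$.

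**Theorem 4.2** (Ulbrich [10, Thm. 5.2]). *Let $y\in Y$.*

*(a) If Assumption 3.1 holds, then $\Psi$ is semismooth at $y$.*

*(b) Suppose that Assumption 3.2 holds and that, for some $\gamma>0$, the sets*

$$\Omega_\varepsilon=\Big\{\omega\in\Omega:\ \rho\big(F(y)(\omega),h\big)>\varepsilon^{-\alpha}|h|^{1+\alpha}\ \text{ for some } h \text{ with } |h|\le\varepsilon\Big\}$$

*satisfy*

$$\mu(\Omega_\varepsilon)=O(\varepsilon^\gamma)\quad\text{as }\varepsilon\to0^+.\tag{4.1}$$

*Then $\Psi$ is $\beta$-order semismooth at $y$, where*

$$\beta=\min\Big\{\frac{\gamma\nu}{1+\gamma/q},\ \frac{\alpha\gamma\nu}{\alpha+\gamma\nu}\Big\}.\tag{4.2}$$

**Remark 4.3.** The proof applies (4.1) only to bound the measure of measurable subsets of $\Omega_\varepsilon$, so it does not depend on the measurability of $\Omega_\varepsilon$. For completeness, the appendix shows that these sets are measurable.

### 4.1. Proof of Theorem 4.2

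Put $K=\max\{1,2L\}$ and $\theta=\min\{\alpha,q\nu\}$, where in part (a) we take $\alpha=1$. Let $s\ne0$ be small, and let $M\in\partial_s\Psi(y+s)$ be given by the selection $d$. Write

$$t=\|s\|_Y,\qquad u=F(y),\qquad v=F(y+s)-F(y).$$

We choose representatives such that $d\in\partial\psi(u+v)$ everywhere on $\Omega$. By Assumption 3.1(b) and (1.3), $\|v\|_q=O(t)$. All constants below are independent of $s$, $M$, and $\varepsilon$.

Define the measurable function

$$a=\frac{|\psi(u+v)-\psi(u)-d^Tv|}{K|v|},\qquad\text{with } a=0\text{ where }v=0 .$$

By (2.1) and the choice of $K$,

$$0\le a\le1,\qquad a|v|\le\rho(u,v).\tag{4.3}$$

Adding and subtracting $d^Tv$ and using Hölder's inequality with $1/r=1/p+1/q$, we get

$$\|\Psi(y+s)-\Psi(y)-Ms\|_r\le K\|a\|_p\|v\|_q+L\|v-F'(y+s)s\|_r.\tag{4.4}$$

Since $v-F'(y+s)s=\int_0^1\big(F'(y+\tau s)-F'(y+s)\big)s\,d\tau$, the last term is $o(t)$ in part (a) and $O(t^{1+\alpha})$ in part (b). As $\beta\le\alpha$, it suffices to show, uniformly in $M$, that $\|a\|_p=o(1)$ in part (a) and $\|a\|_p=O(t^\beta)$ in part (b).

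For $\varepsilon>0$, let $E=\{a>(|v|/\varepsilon)^\theta\}$, so that $a\le a\mathbf 1_E+(|v|/\varepsilon)^\theta$. Since $p\le q/\theta$, inequality (1.3) bounds $\||v|^\theta\|_p$ by a constant times $\||v|^\theta\|_{q/\theta}=\|v\|_q^\theta$. Therefore

$$\boxed{\ \|a\|_p\le\|a\mathbf 1_E\|_p+C\,(t/\varepsilon)^\theta.\ }\tag{4.5}$$

On $E$ we have $(|v|/\varepsilon)^\theta<a\le1$, and $a>0$ implies $v\neq0$. Thus

$$0<|v|<\varepsilon\quad\text{on }E.\tag{4.6}$$

**(a) Semismoothness.** Take $\varepsilon=\sqrt t$, so that the last term in (4.5) tends to zero with $t$. By (4.3) and (4.6), for every $\omega\in\Omega$,

$$(a\mathbf 1_E)(\omega)\le\sup_{0<|h|<\sqrt t}\frac{\rho(u(\omega),h)}{|h|}.$$

The right side tends to zero with $t$ because $\psi$ is semismooth. Hence, along any sequences $s_k\to0$ and $M_k\in\partial_s\Psi(y+s_k)$, the measurable functions $a\mathbf 1_E\le1$ tend to zero pointwise. Since $p<\infty$, dominated convergence gives $\|a\mathbf 1_E\|_p\to0$. The sequences were arbitrary, so $\|a\|_p\to0$ uniformly in $M$.

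**(b) Semismoothness of order $\beta$.** By (4.3), (4.6), and $\theta\le\alpha$, we have on $E$

$$\rho(u,v)\ge a|v|>(|v|/\varepsilon)^\theta|v|\ge\varepsilon^{-\alpha}|v|^{1+\alpha}.$$

The choice $h=v(\omega)$ therefore shows that

$$E\subset\Omega_\varepsilon.\tag{4.7}$$

Thus $\|a\mathbf 1_E\|_p\le\mu(E)^\nu=O(\varepsilon^{\gamma\nu})$. With $\varepsilon=t^{\theta/(\theta+\gamma\nu)}$, both terms in (4.5) are $O\big(t^{\theta\gamma\nu/(\theta+\gamma\nu)}\big)$. This exponent equals $\beta$, because (4.2) can be written as

$$\frac1\beta=\frac1{\gamma\nu}+\max\Big\{\frac1{q\nu},\frac1\alpha\Big\}=\frac1{\gamma\nu}+\frac1\theta .\qquad\square$$

### 4.2. A sharper order

Ulbrich expected that (4.2) could be improved when $q>(1+\alpha)r$ [10, §5.2], and Schiela [8, 9] obtained sharper bounds. Such an improvement also follows from (4.7) when the inclusion is used for all $\varepsilon$ at once. We claim no novelty for the resulting order or for the use of the distribution function, which we recall from Schiela's work. We have not checked his statement against the one below.

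**Proposition 4.4.** *Let the hypotheses of Theorem 4.2(b) hold, and put $\beta_0=\gamma\nu/(1+\gamma/q)$. If $\alpha\neq\beta_0$, then $\Psi$ is $\min\{\alpha,\beta_0\}$-order semismooth at $y$. If $\alpha=\beta_0$, then the left side of (1.2) is $O(t^{1+\alpha}|\log t|^\nu)$, where $t=\|s\|_Y$.*

*Proof.* We keep the notation of Section 4.1. Define $\kappa$ by $1/\kappa=1/\gamma+1/q$, so that $\beta_0=\kappa/p$, and fix $c>0$ with $\|v\|_q\le ct$.

The proof of (4.7) used only $0<\theta\le\alpha$. Hence $a\le(|v|/\varepsilon)^\alpha$ outside $\Omega_\varepsilon$, for every $\varepsilon>0$. Since $\mu(\Omega)<\infty$, condition (4.1) gives $\mu(\Omega_\varepsilon)\le C\varepsilon^\gamma$ for all $\varepsilon>0$.

Let $\delta>0$ and take $\varepsilon=\delta^{1/\gamma}$. The set $\{|v|>ct\delta^{-1/q}\}$ has measure at most $\delta$, by Chebyshev's inequality if $q<\infty$ and trivially if $q=\infty$. So $a\le(ct\delta^{-1/\kappa})^\alpha$ outside a set of measure at most $(C+1)\delta$. Setting this bound equal to $\tau$ and solving for $\delta$, we find

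$$\mu(\{a>\tau\})\le C't^\kappa\tau^{-\kappa/\alpha}\qquad\text{for all }\tau>0.$$

For small $t$ it follows that

$$\|a\|_p^p=p\int_0^1\tau^{p-1}\mu(\{a>\tau\})\,d\tau\le\mu(\Omega)\,t^{\alpha p}+pC't^\kappa\int_{t^\alpha}^1\tau^{p-1-\kappa/\alpha}\,d\tau .$$

The right side is $O(t^{\min\{\alpha p,\kappa\}})$ if $\alpha p\ne\kappa$, and $O(t^{\alpha p}|\log t|)$ if $\alpha p=\kappa$. Taking $p$-th roots and inserting the result into (4.4) completes the proof. $\square$

## 5. Conclusions

Both parts of Ulbrich's theorem follow from the estimate (4.5) and the fact that the increment is pointwise small on $E$. Beyond elementary calculus, the proof of Theorem 4.2 needs only Hölder's inequality and dominated convergence. It treats finite and infinite $q$, and both branches of (4.2), together. The norm gap $q>r$ is what makes $p$ finite and $\theta$ positive. The statement is unchanged, so it can be used as before in the convergence analysis of the semismooth Newton method in [10, §6].

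## Appendix

**Measurability of $\Omega_\varepsilon$.** The graph of $\partial\psi$ is closed [1, Prop. 2.1.5]. Hence the set of triples $(x,h,z)\in\mathbb R^{3m}$ satisfying

$$|h|\le\varepsilon,\qquad z\in\partial\psi(x+h),\qquad|\psi(x+h)-\psi(x)-z^Th|>\varepsilon^{-\alpha}|h|^{1+\alpha}$$

is the intersection of a closed set and an open set. It is therefore a countable union of compact sets, and so is its projection $S$ onto the $x$-variable. Thus $S$ is a Borel set, and $\Omega_\varepsilon=\{\omega:F(y)(\omega)\in S\}$ is measurable.
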